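# Say Less, Err Less: The Web Number for Clean-Label Poisoning with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

A clean-label attacker adds correctly labelled examples to a training set so that the learner misclassifies a chosen test point. Blum, Hanneke, Qian and Shao showed that such attacks defeat every learner already for halfplanes. They asked whether it helps to let the learner abstain on a small fraction of inputs.

We answer this question for every hypothesis class. We define the *web number* $\omega$ and prove that a class is robustly learnable with abstention if and only if $\omega<\infty$. From $n$ clean examples, one deterministic learner has targeted error $O(\omega/n)$ against arbitrarily many insertions. Its abstention rate is $O(\omega/n)$ against oblivious insertions, and these two rates are jointly optimal. Adaptive insertions raise the abstention bound by a factor $O(\mathrm{VC}\cdot\log n)$.

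We then show that halfspaces in $\mathbb R^d$ are learnable with abstention exactly when $d\le2$. With a constant margin, their sample complexity remains exponential in $d$.

## 1 Introduction

Training data are often collected from sources that an adversary can write to. Checking the labels does not remove the danger, since correctly labelled examples can steer the prediction at a chosen test point [16].

Blum, Hanneke, Qian and Shao [3] formalised these *clean-label attacks*. Their attacker sees the target concept, the sample and the test point, and inserts any number of correctly labelled examples. A class is robustly learnable if the mass of attackable test points can be driven to zero. This is possible for classes of VC dimension one, for intersection-closed VC classes and for classes of finite star number. It is impossible for halfplanes, and halfspaces with a constant margin need exponentially many examples.

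These lower bounds insert a second, fake sample that suggests the opposite label for the test point. The learner cannot tell which sample is real. It could, however, notice the conflict and decline to answer. Among their open problems, Blum et al. ask whether abstaining on an $\varepsilon$-fraction of inputs helps. We study the general form of their question:

> *Which classes can be learned under clean-label attack by a learner that may abstain, but only rarely?*

One fake sample creates a conflict at one point, where abstaining is cheap. To defeat an abstaining learner, the attacker needs many fake samples that can coexist in one training set, each contesting a different point. We call this configuration a *rosette*. A single rosette is harmless, because the learner can agree in advance not to trust those particular suggestions. The obstruction is a *web*: a family of samples in which every point of every sample takes part in a large rosette.

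**Contributions.**

- In Section 2 we prove that the web number characterises learnability with abstention. It determines the minimax rate up to universal constants when abstention is measured against oblivious insertions.
- In Section 3 we show that abstention strictly enlarges the family of learnable classes. That family is closed under finite unions and contains halfplanes.
- In Section 4 we show that abstention fails for a class of Littlestone dimension two and for halfspaces in $\mathbb R^3$. It also leaves the exponential lower bound for margin halfspaces intact.

### 1.1 Related work

The closest work is [3], and our lower bound extends its device of planting a fake sample. Targeted poisoning with a bounded budget is studied in [3, 7, 9]. Our upper bounds need no budget.

Robustly-reliable learners [1] certify individual predictions, and a certified prediction must never be wrong. This forces abstention on the whole disagreement region, which for halfplanes can have mass close to one. We allow a small mass of attackable points.

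Abstention under clean-label injections has also been studied in sequential prediction [8, 6, 17, 2], where Edelman and Goel [6] obtain sublinear guarantees for halfplanes. There, injections are chosen before the next clean point is drawn, so they cannot target it. The monotone adversary of Larsen, Pabbaraju and Shetty [12] is also untargeted (see also [11]). As in [12], we treat oblivious insertions by leave-one-out and adaptive insertions by uniform convergence.

Our method descends from the one-inclusion graph of Haussler, Littlestone and Warmuth [10], in which a density bound yields a predictor. Related characterisations use pseudo-cubes [5] and, for test-time attacks, a global one-inclusion graph [15].

## 2 The Web Number

### 2.1 Preliminaries and Background

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be nonempty, with VC dimension $V$. Write $\mathrm{DIS}(h,h')=\{x:h(x)\ne h'(x)\}$. As in [3], samples are unordered multisets. For a multiset $S$ of points, $S^h$ denotes $S$ labelled by $h$.

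The domain $\mathcal X$ is arbitrary. To avoid measurability questions, distributions are countably supported. All lower bounds use finite supports.

A *selective learner* $A$ maps a labelled multiset and a point to $\{0,1,\bot\}$, where $\bot$ means abstention. It may use random coins that the attacker does not see. Below, $h$ ranges over $\mathcal H$, $\mathcal D$ over distributions and $Z$ over finite multisets of points. The sample $S\sim\mathcal D^n$ and the test point $x\sim\mathcal D$ are independent. Define

$$\mathrm{Mis}_n(A)=\sup_{h,\mathcal D}\ \mathbb E_S\,\mathbb E_x\,\sup_Z\ \Pr\big[A((S\cup Z)^h,x)=1-h(x)\big],$$

$$\mathrm{Abs}_n(A)=\sup_{h,\mathcal D}\ \mathbb E_S\,\sup_Z\,\mathbb E_x\ \Pr\big[A((S\cup Z)^h,x)=\bot\big].$$

The first quantity is the expected attackable rate of [3], with abstentions not counted as errors. The second is the largest fraction of inputs on which a poisoned model abstains.

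**Definition 2.1 (Learnability with abstention).** The class $\mathcal H$ is *learnable with abstention* if for every $\varepsilon>0$ there are $n$ and $A$ with $\mathrm{Mis}_n(A)\le\varepsilon$ and $\mathrm{Abs}_n(A)\le\varepsilon$.

By Markov's inequality, an $(\varepsilon,\delta)$ formulation gives the same classes. We also use two weaker measures of abstention. In $\mathrm{Abs}^{\rm obl}_n$, the supremum over $Z$ is taken before $\mathbb E_S$. In $\mathrm{Abs}^0_n$, we fix $Z=\emptyset$. Thus $\mathrm{Abs}^0_n\le\mathrm{Abs}^{\rm obl}_n\le\mathrm{Abs}_n$. Mistakes are always measured against the fully informed attacker.

*Remark 2.2.* Two other formulations give nothing new. If the attacker may target abstentions at $x$, then $\bot$ is as costly as a mistake and we recover the model of [3]. If only $\mathrm{Abs}^0_n$ is charged and the learner is told $n$, it can abstain whenever its input is larger than $n$, and we recover PAC learning.

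**Fact 1** ([4]). Let $\gamma(S)$ be the supremum of $\mathcal D(\mathrm{DIS}(h',h))$ over all $h'\in\mathcal H$ that agree with $h$ on $S$. If $V<\infty$, then $\mathbb E\,\gamma(S)=O(V\log(n+1)/n)$, uniformly in $h$ and $\mathcal D$.

### 2.2 Rosettes and Webs

A *node* is a pair $u=(h_u,T_u)$, where $h_u\in\mathcal H$ and $T_u\subseteq\mathcal X$ is finite. Its *ports* are the pairs $(u,x)$ with $x\in T_u$. A port stands for the suggestion that a learner who has seen $T_u\setminus\{x\}$ should predict $h_u(x)$.

**Definition 2.3 (Rosette).** Ports $(u,x)$ and $(v,y)$ are *rivals* if
$$\mathrm{DIS}(h_u,h_v)\cap T_u=\{x\}\qquad\text{and}\qquad \mathrm{DIS}(h_u,h_v)\cap T_v=\{y\}.$$
A *rosette* is a nonempty set of pairwise rival ports.

The nodes of a rosette are distinct, and we call them its *members*. We write $(v,x_v)$ for the port of a member $v$. Every member agrees with $h_v$ on $T_v\setminus\{x_v\}$, and every member other than $v$ gives $x_v$ the label $1-h_v(x_v)$. This proves the following.

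**Fact 2.** Let $u\ne g$ be members of a rosette. Then $h_u$ and $h_g$ disagree on $x_u$. They agree on $T_v\setminus\{x_v\}$ for every member $v$, and on $x_v$ for every $v\notin\{u,g\}$. In particular, $x_u$ is none of these latter points.

**Definition 2.4 (Web number).** A *partial web* is a nonempty finite family of nodes together with pairwise disjoint rosettes on their ports. Nodes may be repeated, and each copy has its own ports.

A partial web is a *$(k,\ell)$-web* if every node has $k$ ports, every rosette has $\ell$ ports, and every port lies in a rosette. A *$k$-web* is a $(k,k)$-web. The *web number* $\omega=\omega(\mathcal H)$ is the supremum of the $k$ for which a $k$-web exists.

Counting ports shows that a $k$-web has as many rosettes as nodes. Exact regularity is only a convenience, as the next lemma shows.

**Lemma 2.5.** Let $K\ge1$ be an integer. If a partial web has $N$ nodes and $M$ rosettes, and its rosettes cover at least $K(N+M)$ ports, then a $(k,\ell)$-web exists for all $1\le k,\ell\le K$.

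*Proof sketch.* Pass to a part of the node–rosette incidence graph with minimum degree at least $K$. Then copy and split its vertices. The full proof is in Appendix A. ∎

**Lemma 2.6.** $V\le2\omega$.

*Proof.* Let $Y$ be a shattered set of size $2k-1$. For $\sigma\in\{0,1\}^Y$, fix $h_\sigma\in\mathcal H$ realising $\sigma$, and let $\sigma^x$ be $\sigma$ with the label of $x$ flipped. Take all nodes $(h_\sigma,T)$ with $T\subseteq Y$ and $|T|=k$.

For each $\sigma$ and each $C\subseteq Y$ of size $k-1$, the $k$ ports $((h_{\sigma^x},C\cup\{x\}),x)$ with $x\in Y\setminus C$ form a rosette. These rosettes partition the ports, so $\omega\ge k$. ∎

### 2.3 Learning with Abstention using the Web Number

We first show that when $\omega$ is finite, withdrawing a few suggestions from each node breaks every large rosette.

**Lemma 2.7.** Let $\omega<\infty$ and $b=2\omega+2$. One can assign to every node $u$ a set $B(u)\subseteq T_u$ with $|B(u)|\le b$, so that every rosette of size $b$ contains a port $(u,x)$ with $x\in B(u)$. We call such ports *withdrawn*.

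*Proof.* First fix a finite set of nodes, and let $\rho$ range over the rosettes of size $b$ on their ports. Consider the following dual pair of linear programs in nonnegative variables:

$$\min\ \tau\quad\text{s.t.}\quad\sum_{(u,x)\in\rho}p_{u,x}\ge1\ \ \forall\rho,\qquad\sum_{x\in T_u}p_{u,x}\le\tau\ \ \forall u;$$

$$\max\ \sum_\rho y_\rho\quad\text{s.t.}\quad\sum_{\rho\ni(u,x)}y_\rho\le w_u\ \ \forall(u,x),\qquad\sum_uw_u\le1.$$

Suppose their common value is at least $1$. Scale a rational optimal dual solution to integers, so that $M=\sum_\rho y_\rho\ge N=\sum_uw_u>0$. Take $w_u$ copies of each node $u$ and $y_\rho$ copies of each rosette $\rho$. The first dual constraint lets us place the rosette copies on disjoint ports. This partial web covers $bM\ge(\omega+1)(N+M)$ ports. Lemma 2.5 then gives an $(\omega+1)$-web, a contradiction.

Hence there is a feasible $p$ with $\tau<1$. Put $B(u)=\{x:p_{u,x}\ge1/b\}$. Then $|B(u)|\le b$, and every rosette of size $b$ has a port with $p_{u,x}\ge1/b$.

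To pass to all nodes, note that each $B(u)$ has finitely many possible values and each constraint involves finitely many nodes. Tychonoff's theorem therefore gives an assignment satisfying all constraints. ∎

**The learner.** The input is a labelled multiset $Q$ and a point $x$. If $x$ occurs in $Q$, output its label. Otherwise, say that a sub-multiset $P\subseteq Q$ *witnesses* the label $y$ if some node $u$ satisfies all of the following:

- $x\in T_u\setminus B(u)$ and $h_u(x)=y$;
- every point of $T_u\setminus\{x\}$ occurs in $P$;
- $h_u$ is consistent with all of $Q$.

Form a random $P$ by keeping each example of $Q$ independently with probability $1/2$. Call $y$ *supported* if $P$ witnesses it with probability at least $1/2$. If exactly one label is supported, output it. Otherwise output $\bot$.

This learner is deterministic and does not need to know $n$.

**Theorem 2.8 (Sufficiency).** If $\omega<\infty$, then for $b=2\omega+2$ and all $n\ge1$ the learner satisfies
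$$\mathrm{Mis}_n\le\frac{4b}{n+1},\qquad\mathrm{Abs}^{\rm obl}_n\le\frac{8b}{n+1},\qquad\mathrm{Abs}_n\le\frac{4b}{n+1}+O\!\left(\frac{bV\log(n+1)}{n}\right).$$

*Proof.* Fix the target $h$ and the distribution $\mathcal D$, and let $Q=(S\cup Z)^h$. Let $S_1$ be the part of $S$ kept in $P$, and let $S_2$ be the rest. Both sizes are $\mathrm{Bin}(n,1/2)$, so $\mathbb E[1/(|S_i|+1)]\le2/(n+1)$. Inside a node, we identify a multiset with its set of points.

*Mistakes.* Define
$$F(S)=\Big\{x\notin S:\ \Pr_{S_1}\big[x\in B(h,S_1\cup\{x\})\big]>\tfrac12\Big\}.$$
This set depends only on the clean sample. Suppose $x\notin F(S)$ and $x$ does not occur in $Q$. Then the nodes $(h,S_1\cup\{x\})$ show that $h(x)$ is supported, whatever $Z$ is. So every attackable point lies in $F(S)$.

Given $|S_1|$, the points of $S_1$ and $x$ are exchangeable. At most $b$ of them occur exactly once and lie in $B(h,S_1\cup\{x\})$. Markov's inequality gives
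$$\mathbb E\,\mathcal D(F(S))\le2\,\mathbb E\frac{b}{|S_1|+1}\le\frac{4b}{n+1}.$$

*Abstentions.* Let $W$ be the set of points outside $Q$ at which the wrong label is supported. The learner abstains only on $F(S)\cup W$. We bound $\mathcal D(W)$ using the following observation.

> $(\ast)$ Let $(u_i,x_i)$, $i\in I$, be ports that are not withdrawn. Suppose each $h_{u_i}$ disagrees with $h$ on $x_i$, agrees with $h$ on every $x_j$ with $j\ne i$, and agrees with $h$ on every set $T_{u_j}\setminus\{x_j\}$. Then $|I|<b$.

Indeed, such ports are pairwise rivals, so Lemma 2.7 applies.

*Oblivious $Z$.* Condition on $P$ and on $m=|S_2|$. List $S_2$ and $x$ as i.i.d. points $x_1,\dots,x_{m+1}$. Let $Q_i$ consist of $S_1$, $Z$ and all $x_j$ with $j\ne i$, labelled by $h$.

Call $i$ *bad* if $x_i$ does not occur in $Q_i$ and $P$ witnesses the wrong label on input $(Q_i,x_i)$. The witnessing ports of the bad indices satisfy $(\ast)$, because $Q_i$ contains $P$ and every other $x_j$. By exchangeability, the index of $x$ is bad with probability at most $b/(m+1)$. Markov's inequality gives $\mathbb E\,\mathcal D(W)\le4b/(n+1)$.

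*Adaptive $Z$.* We claim that $\mathcal D(W)\le4b\gamma(S)$ for all $S$ and $Z$. For each $x\in W$, fix a node $u_x$ witnessing the wrong label, and let $E_x=\mathrm{DIS}(h_{u_x},h)$. Then $x\in E_x$, the set $E_x$ avoids $Q$, and $\mathcal D(E_x)\le\gamma(S)$.

Suppose $\mathcal D(W)>4b\gamma(S)$. Draw $x_1,\dots,x_{2b}$ independently from $\mathcal D$ conditioned on $W$. The expected number of ordered pairs $i\ne j$ with $x_j\in E_{x_i}$ is at most $4b^2\gamma(S)/\mathcal D(W)<b$. Fix an outcome with fewer than $b$ such pairs, and delete one index from each pair. At least $b$ ports $(u_{x_i},x_i)$ remain, and they contradict $(\ast)$.

This proves the claim. Lemma 2.6 and Fact 1 complete the proof. ∎

**Theorem 2.9 (Necessity).** If $\mathcal H$ has a $k$-web with $k\ge2$, then for all $n\ge1$ every selective learner, possibly randomised, satisfies
$$2\,\mathrm{Mis}_n+\mathrm{Abs}^{\rm obl}_n\ \ge\ \frac{k-1}{e\,(n+k)}.$$
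This holds even if the attacker inserts only $(k-1)n$ points.

*Proof.* We build one random training set that has two explanations. Let $p=1/(n+k)$. Choose a uniform rosette of the web and a uniform ordered pair $(u,g)$ of distinct members. For each member $v$, independently choose a uniform point $a_v\in T_v\setminus\{x_v\}$. Define distributions as follows:

- $\mathcal D_v$ gives mass $p$ to each point of $T_v\setminus\{a_v\}$, and the remaining mass to $a_v$.
- $\mathcal D_*$ gives mass $p$ to each $x_v$ with $v\ne g$, and the remaining mass to $a_g$. These $k$ points are distinct by Fact 2.

For each $v\ne g$, draw $S_v\sim\mathcal D_v^n$ conditioned on avoiding $x_v$. Draw $S_*\sim\mathcal D_*^n$ conditioned on avoiding $x_u$. These draws are independent. Let
$$Q=\Big(S_*\cup\bigcup_{v\ne g}S_v\Big)^{h_g}.$$
By Fact 2, $h_u$ is also consistent with $Q$, while $h_u(x_u)\ne h_g(x_u)$. Put
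$$q=\Pr[A(Q,x_u)=h_g(x_u)],\qquad\theta=(k-1)p(1-p)^n.$$

*First explanation: the target is $h_u$ and the distribution is $\mathcal D_u$.* The port $(u,x_u)$ is uniform among all ports. So, given $(u,a_u)$, the point $x_u$ is uniform among the $k-1$ points of $T_u\setminus\{a_u\}$. Each of these is the test point and is missed by the clean sample with probability $p(1-p)^n$. On that event the clean sample has the law of $S_u$, and the attacker can insert the rest of $Q$. Averaging gives $\mathrm{Mis}_n\ge\theta q$.

*Second explanation: the target is $h_g$ and the distribution is $\mathcal D_*$.* The attacker inserts $Z=\bigcup_{v\ne g}S_v$. Given the rosette and $(g,a_g)$, the law of $Z$ does not depend on $u$, on the clean sample or on the test point. So this attack is oblivious. For each of the $k-1$ choices of $u$, the test point is $x_u$ and the clean sample misses it with probability $p(1-p)^n$. On that event the clean sample has the law of $S_*$. Any output other than $h_g(x_u)$ is a mistake or an abstention, so $\mathrm{Mis}_n+\mathrm{Abs}^{\rm obl}_n\ge\theta(1-q)$.

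Add the two inequalities and use $(1-p)^n\ge1/e$. ∎

**Theorem 2.10 (Characterisation).** The following are equivalent:

1. $\omega(\mathcal H)<\infty$.
2. $\mathcal H$ is learnable with abstention.
3. A single learner, not told $n$, has $\mathrm{Mis}_n\to0$ and $\mathrm{Abs}^0_n\to0$.

Moreover, if $2\le\omega\le\infty$, then with universal constants
$$\inf_A\max\{\mathrm{Mis}_n(A),\mathrm{Abs}^{\rm obl}_n(A)\}=\Theta\big(\min\{1,\omega/n\}\big).$$

*Proof.* Theorem 2.8 and Lemma 2.6 show that (1) implies (2) and (3). Letting $k\to\infty$ in Theorem 2.9 shows that (2) implies (1). The same two theorems give the rate. Appendix B shows that (3) implies (1), by hiding the fake samples inside an unpoisoned one. ∎

## 3 Where Abstention Suffices

By Theorem 2.10, a class is learnable with abstention once large webs are ruled out. We do this for two families by counting.

### 3.1 Finite Unions

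**Lemma 3.1.** If $\omega(\mathcal H_i)\le r$ for $i=1,\dots,m$, then $\omega(\bigcup_i\mathcal H_i)<(m+1)(r+1)$.

*Proof.* Suppose the union has a $k$-web with $k\ge(m+1)(r+1)$. It has $N$ nodes and $N$ rosettes for some $N$. Some $\mathcal H_i$ contains the hypotheses of $N'\ge N/m$ nodes. Keep these nodes, restrict each rosette to their ports, and discard empty rosettes. The resulting partial web covers $kN'\ge(r+1)(N'+N)$ ports. Lemma 2.5 gives $\omega(\mathcal H_i)\ge r+1$, a contradiction. ∎

### 3.2 Halfplanes

**Lemma 3.2.** Let $\mathcal H=\{h_w:w\in\mathbb R^2\}$. Suppose that $\{w:h_w(x)=y\}$ is convex for every point $x$ and label $y$. Then $\omega(\mathcal H)\le4$.

*Proof.* Take a $k$-web with $k\ge3$, with $N$ nodes and $N$ rosettes. Fix a parameter $w_u$ for each node. For each port let
$$C(u,x)=\{w:\mathrm{DIS}(h_w,h_u)\cap T_u=\{x\}\}.$$
This set is convex and does not contain $w_u$.

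No ray from $w_u$ meets both $C(u,x)$ and $C(u,x')$ for $x\ne x'$. Otherwise, after possibly swapping $x$ and $x'$, some $w\in C(u,x)$ lies between $w_u$ and some $w'\in C(u,x')$. Both endpoints give $x$ the label $h_u(x)$. By convexity so does $w$, which is impossible.

In a rosette, the parameters of all members other than $u$ lie in $C(u,x_u)$. Hence no parameter is in the convex hull of the others, and the $k$ parameters are the vertices of a convex polygon. The segment joining the two neighbours of $w_u$ lies in $C(u,x_u)$. So every ray in the interior angle at $w_u$ meets $C(u,x_u)$.

It follows that the $k$ interior angles belonging to one node are disjoint, and they sum to at most $2\pi$. The angles of one rosette sum to $(k-2)\pi$. Therefore $(k-2)\pi N\le2\pi N$, which gives $k\le4$. ∎

**Corollary 3.3.** Halfplanes have web number less than $20$. They are learnable with abstention, with $\mathrm{Mis}_n=O(1/n)$ and $\mathrm{Abs}_n=O(\log(n+1)/n)$.

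*Proof.* The class is the union, over $c\in\{-1,0,1\}$, of the families $\{\mathbf 1[cx_2+w_1x_1+w_2\ge0]:w\in\mathbb R^2\}$. Apply Lemmas 3.1 and 3.2 and Theorem 2.8. ∎

Halfplanes are not robustly learnable without abstention [3, Section 4.1]. So abstention does help.

## 4 Where Abstention Fails

We now construct large webs. When $\omega=\infty$, Theorem 2.9 with $k=n+2$ shows that $n(n+1)$ insertions already force a constant rate of mistakes or abstentions.

### 4.1 Projective Planes

Classes of VC dimension one are robustly learnable even without abstention [3]. Dimension two is already too much, even for a class that is easy to learn online.

**Lemma 4.1.** There is a class with Littlestone dimension at most $2$, and hence $V\le2$, such that $\omega=\infty$.

*Proof.* Take the disjoint union of the projective planes over $\mathbb F_q$ for all primes $q$. Let $\mathcal X$ be the set of incident point–line pairs $(p,\ell)$. For each point $u$, define
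$$h_u(p,\ell)=\mathbf 1[u\in\ell\text{ and }u\ne p],\qquad T_u=\{(u,\ell):\ell\ni u\}.$$
The hypothesis $h_u$ vanishes on $T_u$. For another point $v$ of the same plane, $h_v(u,\ell)=1$ exactly when $\ell$ is the line through $u$ and $v$. So each line $\ell$ gives a rosette $\{(u,(u,\ell)):u\in\ell\}$, and the plane of order $q$ is a $(q+1)$-web.

An online learner can predict $0$ until its first mistake, which reveals a line $\ell$ through the target. It then predicts $1$ exactly on the pairs whose line is $\ell$. A second mistake at $(p,\ell)$ identifies the target as $p$. A second mistake at $(p,\ell')$ with $\ell'\ne\ell$ identifies it as $\ell\cap\ell'$. So the Littlestone dimension is at most $2$ [13]. ∎

### 4.2 Halfspaces in Three Dimensions

**Theorem 4.2.** Halfspaces in $\mathbb R^3$ have infinite web number. Consequently, halfspaces in $\mathbb R^d$ are learnable with abstention if and only if $d\le2$.

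*Proof sketch.* The parameter space is now three-dimensional, so the polygons at one node can be arranged like the pages of a book. We place each rosette on a parabola and give all parabolas through a node a common tangent. Geometrically spaced curvature vectors ensure that each parabola flips only its own port. A large box then contains a dense finite part of this structure. The full proof is in Appendix C. ∎

### 4.3 Halfspaces with a Margin

For a constant margin, Blum et al. [3] prove upper and lower bounds that are exponential in the dimension. Abstention does not remove this dependence.

**Theorem 4.3.** Suppose $k=\lfloor\frac12e^{d/7000}\rfloor\ge2$. Consider halfspaces in $\mathbb R^d$, where all clean and inserted points must lie in the unit ball at distance at least $1/12$ from the target hyperplane. If a learner has $\mathrm{Mis}_n,\mathrm{Abs}^{\rm obl}_n\le\varepsilon\le1/20$ on these instances, then
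$$n\ge\frac{k-1}{50\,\varepsilon}.$$

*Proof sketch.* We use $k^2$ random sign vectors whose coordinates have mean $1/2$. Products of one, two and three of them have averages close to $1/2$, $1/4$ and $1/8$. These three values suffice to build a $k$-web with constant margin on the hypercube. The full proof is in Appendix D. ∎

## 5 Discussion and Conclusion

Abstention helps against clean-label poisoning, and webs are its only obstruction. The classes it makes learnable lie strictly between the robustly learnable classes and the VC classes, and halfspaces witness both separations. The answer is the same whether abstention is measured under adaptive insertions, under oblivious insertions, or on unpoisoned samples of unknown size.

Three questions remain. For adaptive insertions, our upper and lower bounds differ by a factor $O(V\log n)$. Our general learner is not computationally efficient. Finally, our attack uses about $n^2$ points, and we do not know whether abstention protects halfspaces against linear budgets.

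## A Appendix: Webs

*Proof of Lemma 2.5.* Form the bipartite graph whose vertices are the nodes and the rosettes, and whose edges are the covered ports. Repeatedly delete a vertex of degree less than $K$. If every vertex were deleted, the graph would have had fewer than $K(N+M)$ edges. So a nonempty subgraph of minimum degree at least $K$ remains.

Order the edges at each remaining vertex cyclically. At a node of degree $\Delta$, form the $\Delta$ windows of $k$ consecutive edges, and take $\ell$ copies of each. Each copy defines a new node, with the same hypothesis and only the $k$ points of that window. At a rosette of degree $\Delta$, form the $\Delta$ windows of $\ell$ consecutive edges, and take $k$ copies of each.

Every remaining edge now lies in exactly $k\ell$ node windows and exactly $k\ell$ rosette windows. For each edge, match these two collections bijectively. Each rosette window thereby receives $\ell$ ports of new nodes, and each new port is used exactly once.

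The ports received by one rosette window are pairwise rivals, since deleting other points from two nodes preserves the rivalry of their ports. We have built a $(k,\ell)$-web. ∎

## B Appendix: Unpoisoned Samples

*Proof that (3) implies (1) in Theorem 2.10.* Suppose that $\omega=\infty$ and that $A$ satisfies (3). Choose an integer $m$ with
$$\frac4m+\sup_{n\ge m/2}\mathrm{Mis}_n(A)\le\frac14,$$
and put $k=4m$. Fix any $\ell\ge2$. By Lemma 2.5, applied to a sufficiently large web, there is a $(k,\ell+1)$-web.

Choose a uniform rosette and a uniform ordered pair $(u,g)$ of distinct members. Let $\mathcal D_*$ pick a uniform member $v\ne g$ and then a uniform point of $T_v$. Let $Q$ consist of $\ell m$ independent draws from $\mathcal D_*$, labelled by $h_g$. This is an unpoisoned sample.

The $\ell$ points $x_v$ with $v\ne g$ are distinct, and each has mass at least $1/(\ell k)$. Therefore
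$$\mathrm{Mis}_{\ell m}+\mathrm{Abs}^0_{\ell m}\ \ge\ \frac1k\Pr[A(Q,x_u)\ne h_g(x_u)].\tag{B.1}$$

Let $S_u$ be the draws that picked the member $u$. Its size is $\mathrm{Bin}(\ell m,1/\ell)$, with mean $m$ and variance at most $m$. Given $u$ and $|S_u|$, the sample $S_u$ is i.i.d. uniform on $T_u$, and $x_u$ is an independent uniform point of $T_u$.

If $x_u\notin S_u$, then $Q$ is consistent with $h_u$ by Fact 2. In that case $Q$ is a clean-label poisoning of $S_u$ for the target $h_u$, and the output $h_g(x_u)$ is a mistake. Hence
$$\Pr[A(Q,x_u)=h_g(x_u)]\le\Pr[x_u\in S_u]+\mathbb E\,\mathrm{Mis}_{|S_u|}\le\frac mk+\frac14=\frac12.$$
Here we used Chebyshev's bound $\Pr[|S_u|<m/2]\le4/m$.

By (B.1), $\mathrm{Mis}_{\ell m}+\mathrm{Abs}^0_{\ell m}\ge1/(8m)$ for every $\ell\ge2$. Letting $\ell\to\infty$ contradicts (3). ∎

## C Appendix: Halfspaces in Three Dimensions

*Proof of Theorem 4.2.* For $s\in\mathbb R$ and $z\in\mathbb R^2$, let
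$$h_{s,z}(x)=\mathbf 1[sx_1+z_2x_2+x_3+z_1\ge0].$$
Let $\varphi(s,z)$ be any affine function whose coefficient of $z_1$ is positive. Dividing by that coefficient gives a point $x\in\mathbb R^3$ such that $h_{s,z}(x)=\mathbf 1[\varphi(s,z)\ge0]$ for all $(s,z)$. We specify points by such functions.

Fix a positive multiple $k$ of $3$, and let $\lambda=3k^2$. For $i\in[k]$ define
$$c_i=(\lambda^i,\lambda^{2i}),\qquad\psi_i(z)=3\lambda^{-i}z_1-\lambda^{-2i}z_2.$$
Then $\psi_j(c_i)=3\lambda^{i-j}-\lambda^{2(i-j)}$, so
$$\psi_i(c_i)=2,\qquad\psi_j(c_i)\le3/\lambda=k^{-2}\quad(j\ne i).\tag{C.1}$$

*Nodes.* Nodes are indexed by $u=(s,z,a)\in\mathbb Z\times\mathbb Z^2\times\mathbb Z^2$. The hypothesis of $u$ is $h_{s,z}$. Its points $x_{u,1},\dots,x_{u,k}$ are given by
$$\varphi_{u,j}(s',z')=\psi_j\big(z'-z-(s'-s)a\big)-1.$$
Since $\varphi_{u,j}(s,z)=-1$, the hypothesis $h_u$ labels all of them $0$.

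*Rosettes.* For $i\in[k]$ and $\sigma\in\mathbb Z$, let
$$G_i^\sigma(s,z,a)=(s+\sigma,\ z+\sigma a+\sigma^2c_i,\ a+2\sigma c_i).$$
Expanding shows that $G_i^\tau G_i^\sigma=G_i^{\sigma+\tau}$.

Let $v=G_i^\sigma u$ with $0<|\sigma|<k$. At the parameters of $h_v$, the function $\varphi_{u,j}$ equals $\sigma^2\psi_j(c_i)-1$. By (C.1), this is positive for $j=i$ and negative for $j\ne i$. So the points $x_{u,j}$ are distinct, and $\mathrm{DIS}(h_u,h_v)\cap T_u=\{x_{u,i}\}$. Since $u=G_i^{-\sigma}v$, the same holds with $u$ and $v$ exchanged. The $i$-th ports of $u$ and $v$ are therefore rivals.

Split each orbit of $G_i$ into blocks of $k$ nodes according to $\lfloor s/k\rfloor$. The $i$-th ports of a block form a rosette. Over all $i$, these rosettes partition all ports.

*A finite part.* Keep the $N$ nodes in the box
$$|s|\le L,\qquad\|a\|_\infty\le L,\qquad\|z\|_\infty\le L^2,$$
and keep the $M\le N$ rosettes that lie entirely inside it. Within the box, a move $G_i^\sigma$ with $|\sigma|<k$ changes $s$ and $a$ by $O_k(1)$, and changes $z$ by $O_k(L)$. So as $L\to\infty$, all but an $o(1)$ fraction of the nodes keep all $k$ of their rosettes.

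For large $L$, at least $\frac23kN\ge\frac k3(N+M)$ ports are covered. Lemma 2.5 gives $\omega\ge k/3$, and $k$ was arbitrary.

The same webs embed in $\mathbb R^d$ for every $d\ge3$. The case $d\le2$ follows from Corollary 3.3. ∎

## D Appendix: Halfspaces with a Margin

*Proof of Theorem 4.3.* Write $\odot$ for the coordinatewise product and $\langle a\rangle$ for the average coordinate of $a$. Draw vectors $a_{rs}\in\{\pm1\}^d$, for $r,s\in[k]$, with independent coordinates of mean $1/2$.

Consider a product of $j\in\{1,2,3\}$ of these vectors with distinct indices. By Hoeffding's inequality [14], its average differs from $2^{-j}$ by more than $1/24$ with probability at most $2e^{-d/1152}$. There are at most $k^6$ such products, and $2k^6e^{-d/1152}<1$. Fix vectors for which no such deviation occurs.

*Nodes.* Nodes are indexed by $(u,r)\in\{\pm1\}^d\times[k]$. Let $f_u(x)=u\cdot x/\sqrt d$. The node $(u,r)$ has hypothesis $\mathbf 1[f_u(x)\ge1/8]$ and points
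$$x_{u,r,s}=\frac{2\,u\odot a_{rs}-u}{3\sqrt d},\qquad s\in[k].$$
These points lie in the unit ball. The value $f_u(x_{u,r,s})=(2\langle a_{rs}\rangle-1)/3$ is within $1/24$ of $0$.

*Rosettes.* For each $c\in\{\pm1\}^d$ and $s\in[k]$, group the $s$-th ports of the $k$ nodes $(c\odot a_{rs},r)$, $r\in[k]$. These groups partition the ports. Take two members $u=c\odot a_{rs}$ and $v=c\odot a_{r's}$ with $r\ne r'$. For every $s'\in[k]$,
$$f_v(x_{u,r,s'})=\frac{2\langle a_{rs}\odot a_{r's}\odot a_{rs'}\rangle-\langle a_{rs}\odot a_{r's}\rangle}{3}.$$

If $s'=s$, the first product equals $a_{r's}$, so the value is within $1/24$ of $1/4$. If $s'\ne s$, the three indices are distinct, so the value is within $1/24$ of $0$. Hence the $k$ points of each node are distinct, each group is a rosette, and we have a $k$-web.

*Margin.* Each $f_u$ has a unit normal vector, and every value computed above is at least $1/12$ away from the threshold $1/8$. The proof of Theorem 2.9 pairs a target only with points of nodes that share a rosette with it, including its own node. So all clean and inserted points in that proof satisfy the margin condition.

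Theorem 2.9 now gives $3\varepsilon\ge(k-1)/(e(n+k))$. Using $k\le2(k-1)$ and $\varepsilon\le1/20$,
$$n\ \ge\ (k-1)\Big(\frac1{3e\varepsilon}-2\Big)\ \ge\ \frac{k-1}{50\,\varepsilon}.\qquad∎$$
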